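# ERROR BOUNDS FOR ANNEALING DIFFUSIONS AT EVERY COOLING CONSTANT AND IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geman and Hwang proved that the reflected diffusion $dx=-\nabla U\,dt+\sqrt{2T}\,dw$ on $[0,1]^n$ concentrates on the global minima of $U$ when $T=c/\log(2+t)$ and $c$ is large. We bound its error for every $c>0$. Let $U$ be $C^2$, scaled so that $|\partial_iU|\le1$ and the mixed second derivatives are dominated by a symmetric matrix $J$ with row sums at most one. Let $\Phi(\omega)$ be the least weight of $J$ that must be cut to split the variables into groups of cutwidth at most $\omega$, with $\Phi(\omega)=n$ for $\omega<1$. Then $U(x(t))-\min U$ exceeds $\Phi(c/2)+O(nT\log(1/T))+v$ with probability at most $(2+t)^{-v/(4c)}$, the implied constant being absolute for small $T$. For every $J$, some such $U$ retains an error $\Phi(20c)/24$ with positive probability. On a class of interaction graphs of bounded degree, a schedule $T\downarrow0$ drives the mean error per variable to zero uniformly, under every bound on the first derivatives, if and only if the class is hyperfinite and $\limsup T(t)\log t=\infty$. For lattices of dimension at least two and planar graphs of bounded degree, we find the order of this worst-case error for every nonincreasing schedule.

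**Key words.** global optimization, simulated annealing, reflected diffusion, cutwidth, hyperfinite graphs

**AMS(MOS) subject classifications.** 60J60, 60K35, 90C26

## 1. Introduction.

One can search for a global minimum of $U:[0,1]^n\to R$ by running

$$dx(t)=-\nabla U(x(t))\,dt+\sqrt{2T(t)}\,dw(t),\tag{1.1}$$

with reflection at the faces of the cube, while the temperature $T(t)$ falls to zero. Geman and Hwang [8] justified this for $T(t)=c/\log(2+t)$ with $c$ large. Under a boundary condition on $\nabla U$, the law of $x(t)$ then tends to the zero-temperature limit of the Gibbs distributions, provided that limit exists.

The constant needed for a fixed $U$ is now well understood. Holley, Kusuoka and Stroock [11] identified it, on compact manifolds, as a critical depth $c_*(U)$; Hajek [9] had settled the discrete problem. The theory on $R^n$ was developed by Chiang, Hwang and Sheu [5], Hwang and Sheu [13], Miclo [18], and Fournier and Tardif [7]. Miclo [19] studied schedules that cool too quickly, and Wang and Zhu [24] have recently treated singular minima and critical cooling. Tang and Zhou [22] obtained polynomial rates for $c>c_*(U)$. They ask how the constants depend on $n$, their own bound being exponential.

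These results say little about the imaging problems that motivated [8]. For an image with $n$ pixels, $c_*(U)$ can be of order $\sqrt n$. An admissible schedule then needs time $e^{\mathrm{const}\sqrt n}$ merely to reach temperature one. Geman and Hwang observed [8, Remark 3] that in discrete experiments much smaller constants already do better than greedy descent.

Our aim is a theorem that covers such constants. Theorem 1 bounds the error at finite times in terms of any partition of the variables into blocks. With a single block it gives the conclusion of [8] throughout the range $c>c_*(U)$. With many blocks it applies below $c_*(U)$, on a time scale that does not involve $n$. Our main result, Theorem 2, deduces an explicit bound for every $c$, $t$ and $n$, and shows that its limiting value is sharp up to absolute constants for every pattern of interactions. Theorem 3 determines the graphs of bounded degree, and the schedules, for which convergence is uniform in $n$. Theorem 4 gives the order of the worst-case mean error on lattices and planar graphs for every nonincreasing schedule.

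Several of the ideas have a history. Holley [10] used the free energy as a Lyapunov function for large spin systems. Liu et al. [16] showed that a slowly mixing chain can optimize by reaching local equilibrium. Cutting a graph into blocks underlies the approximation algorithms of [15] and [2], and cutwidth bounds the relaxation time of Glauber dynamics [3]. Huse and Fisher [12] predicted on physical grounds that residual energies of disordered systems decay logarithmically in the cooling time. Other borrowed arguments are credited where they occur.

## 2. Statement of results.

A *schedule* is a nonincreasing, right-continuous function $T:[0,\infty)\to(0,\infty)$. Reflection in (1.1) is in the sense of Skorokhod [21]: each $x_i$ receives a continuous term of bounded variation that increases only when $x_i=0$ and decreases only when $x_i=1$. Under the boundary condition of [8] this gives the process considered there, but we impose no such condition. At constant temperature the process is the symmetric diffusion with Dirichlet form $T\int|\nabla f|^2d\pi_T$ on $H^1$, where

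$$\pi_T(x)=Z_T^{-1}e^{-U(x)/T}.$$

Write $\mu_t$ for the law of $x(t)$, $H$ for relative entropy, and $\bar U=U-\min U$. Let $\eta(T)=T\log(e/T)$ for $T\le1$, and $\eta(T)=1$ for $T>1$. Our basic condition is:

(A) $U$ is $C^2$ on a neighborhood of the cube, and $|\partial_iU|\le1$ on the cube for all $i$.

The bound is a normalization, since (1.1) is preserved on replacing $U,\ T(t),\ x(t)$ by $U/M,\ T(t/M)/M,\ x(t/M)$. It implies $\bar U\le n$.

The critical depth of a continuous function $V$ on a cube is

$$c_*(V)=\sup_{z,z'}\Big\{\inf_\gamma\max_\gamma V-V(z)-V(z')+\min V\Big\},$$

where $\gamma$ ranges over paths from $z$ to $z'$. Partition $\{1,\dots,n\}$ into blocks $B_1,B_2,\dots$ of size at most $k$. Let $b$ bound the critical depth of $U$ as a function of any one block, for all values of the other variables. Put $\Gamma=\sum_j\Gamma_j$, where

$$\Gamma_j=\sup|U(v,z,y)-U(v,z',y)-U(v,z,y')+U(v,z',y')|.$$

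Here $v$ denotes the variables in the blocks before $B_j$, $z$ and $z'$ those in $B_j$, and $y$ and $y'$ those in the later blocks. Finally, let

$$\Lambda(T)=(3/T)^{5k}e^{b/T}.$$

**THEOREM 1.** *Assume (A), and fix a partition and a schedule. Let $T(s)\le1$ and $t\ge s+1$, and put*

$$\delta=\Gamma+3n\exp\Big\{-\int_{s+1}^t\frac{dr}{\Lambda(T(r))}\Big\}.$$

*Then, for every starting point,*

$$2T(s)\log E\exp\Big\{\frac{\bar U(x(t))}{2T(s)}\Big\}\le n\eta(T(s))+\delta,\tag{2.1}$$

$$T(t)\,H(\mu_t\,|\,\pi_{T(t)})\le n\log\frac{T(s)}{T(t)}+\delta.\tag{2.2}$$

**COROLLARY.** *Assume (A). Let $T(t)=c/\log(2+at)$ with $a>0$ and $c>b$, and let $0<\gamma<1-b/c$. For $t\ge t_0(a,b,c,k,\gamma)$,*

$$H(\mu_t\,|\,\pi_{T(t)})\le\Gamma/T(t)+nt^{-\gamma}.$$

For a single block, $\Gamma=0$ and $b=c_*(U)$. After rescaling, it follows that $\mu_t-\pi_{T(t)}\to0$ in total variation for every $C^2$ function $U$ and every $c>c_*(U)$. This contains the theorem of [8], with the threshold of [11]. It also confirms the belief, recorded in the second footnote of [8], that the boundary condition can be dropped.

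For smaller $c$ we describe $U$ by the strengths of its interactions:

(B) $|\partial_i\partial_jU|\le J_{ij}$ on the cube for $i\ne j$, where $J$ is a symmetric nonnegative matrix with zero diagonal and row sums at most one.

Every $C^2$ function satisfies (A) and (B), for some $J$, after rescaling. The *width* (weighted cutwidth) of a set $S$ of indices is the least $\omega\ge0$ for which $S$ can be ordered so that every initial segment is joined to the rest of $S$ by $J$-weight at most $\omega$. The *cut* of a partition is the total weight of the unordered pairs that it separates. Define

$$\Phi(\omega)=\text{the least cut of a partition into blocks of width at most }\omega\qquad(\omega\ge1),$$

and $\Phi(\omega)=n$ for $\omega<1$.

**THEOREM 2.** *There is an absolute constant $K$ with the following property. Let $n\ge1$, let $J$ be as in (B), and let $T(t)=c/\log(2+t)$ with any $c>0$.*

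(i) *For every $U$ satisfying (A) and (B), every starting point, and all $t,v\ge0$,*

$$P\big(\bar U(x(t))>\Phi(c/2)+Kn\eta(T(t))+v\big)\le(2+t)^{-v/(4c)}.$$

*In particular, every weak limit point of $\mu_t$ is concentrated on $\{\bar U\le\Phi(c/2)\}$.*

(ii) *There is a smooth $U$ satisfying (A) and (B) such that, for every starting point,*

$$\liminf_{t\to\infty}P\big(\bar U(x(t))\ge\Phi(20c)/24\big)>0.$$

We turn to convergence that is uniform in $n$. A graph on $\{1,\dots,n\}$ *carries* $U$ if $\partial_i\partial_jU\equiv0$ whenever $i$ and $j$ are distinct and nonadjacent. Let $\mathcal G$ be a nonempty class of finite graphs with degrees at most $D$, and define

$$e_M(t)=\sup\frac1nE\,\bar U(x(t)).$$

The supremum is over all graphs in $\mathcal G$, all $C^2$ functions with $|\partial_iU|\le M$ that they carry, and all starting points. The class is *hyperfinite* (see [6]) if for each $\varepsilon>0$ there is a $k$ such that every member, on $n$ vertices say, can be split into blocks of size at most $k$ by cutting at most $\varepsilon n$ edges.

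**THEOREM 3.** *Let $T$ be a schedule tending to zero. Then $e_M(t)\to0$ for every $M$ if and only if $\mathcal G$ is hyperfinite and $\limsup_{t\to\infty}T(t)\log t=\infty$. If $\mathcal G$ is not hyperfinite, then $e_1(t)$ has a positive lower bound depending only on $\mathcal G$.*

For the last result, fix an integer $d\ge2$ and suppose:

(C) $\mathcal G$ contains the nearest-neighbor grids $\{1,\dots,m\}^d$. There are $K_0$ and $\sigma<1$ such that any set of $N\ge2$ vertices in a member of $\mathcal G$ splits into two parts, each of size at most $\sigma N$, joined by at most $K_0N^{1-1/d}$ edges.

Examples are the finite graphs on subsets of $Z^d$ with edges of bounded length [20] and, for $d=2$, the planar graphs of degree at most $D$, where $D\ge4$ [15].

**THEOREM 4.** *Assume (C). There is a constant $C$, depending only on $\mathcal G$ and $d$, such that $\mathcal E(t)/C\le e_1(t)\le C\mathcal E(t)$ for every schedule and every $t$, where*

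$$\mathcal E(t)=\min\Big\{1,\ \inf_{0\le s\le u\le t}\Big[\eta(T(s))+\big(T(u)\log(2+u-s)\big)^{-1/(d-1)}\Big]\Big\}.$$

*Remarks.* (1) Let $\omega_J$ be the width of the whole index set. By the corollary and Lemma 3 below, annealing concentrates on the global minima of every $U$ satisfying (A) and (B) when $c>\omega_J+\frac12$. By Theorem 2(ii), it fails for some such $U$ when $c<\max(1,\omega_J)/20$.

(2) For $T(t)=c/\log(2+t)$, the choice $s=t/2$, $u=t$ is optimal up to constants in Theorem 4. Hence, uniformly in $c$ and $t$,

$$e_1(t)\asymp\min\{1,\ \eta(T(t))+c^{-1/(d-1)}\}.$$

For planar images and $c\ge1$, the worst-case error per pixel thus falls to order $1/c$, and no further, in a time independent of the size of the image.

(3) The lower bounds concern the worst function in a class, and the numbers 2, 20 and 24 are not optimized. The probability in Theorem 2(ii) may depend on $n$ and $J$. The examples for Theorem 4 have bounded first derivatives, but their second derivatives are not uniformly bounded.

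## 3. Proof of Theorem 1.

For a probability measure $\nu$, write $\mathrm{Ent}_\nu(g)=\nu(g\log g)-\nu(g)\log\nu(g)$. We need two lemmas, both under (A).

**LEMMA 1.** *If $T\le1$ and $f\in H^1$, then*

$$\mathrm{Ent}_{\pi_T}(f^2)\le T\Lambda(T)\int|\nabla f|^2d\pi_T+\frac\Gamma T\int f^2d\pi_T.$$

**LEMMA 2.** *If $T(s)\le1$, then $x(s+1)$ has an almost everywhere positive density $p$, and $T(s+1)\log\int p^2dx\le2n$.*

We first derive the theorem from them. Consider two solutions with the same starting point and Brownian motion, and with schedules $T$ and $\tilde T$. Reflection can only decrease their distance, so Itô's formula and Gronwall's inequality give

$$E|x(t)-\tilde x(t)|^2\le C(U,t)\int_0^t\big(T^{1/2}-\tilde T^{1/2}\big)^2dr.\tag{3.1}$$

Relative entropy is weakly lower semicontinuous. It therefore suffices to treat step schedules, chosen to agree with the given one at $s$ and $t$.

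Normalize $\min U=0$, and let $F(T)=-T\log Z_T$. Integration over a cube of side $T$ containing a minimum, and direct differentiation, give

$$0\le F(T)\le n\eta(T),\qquad 0\le F'(T)=\int\pi_T\log\pi_T\,dx\le n/T\qquad(T\le1).\tag{3.2}$$

Put $\theta=2T(s)$. For a probability density $p$ and $T\le T(s)$, define

$$q=\frac\theta{\theta-T}\in(1,2],\qquad\Psi(p,T)=\theta\log\|p\,e^{U/\theta}\|_{L^q(dx)}.$$

The cube has volume one and $q$ increases with $T$. Hence *a drop in temperature cannot increase $\Psi$*. Since $(q-1)/T=q/\theta$, we also have

$$\Psi=F(T)+TD_q,\qquad D_q=\frac1{q-1}\log\int f^qd\pi_T,\qquad f=p/\pi_T.$$

By Jensen's inequality,

$$\Psi\ge\theta\log\int p\,e^{U/\theta}dx,\qquad\Psi\ge F(T)+TH(p\,|\,\pi_T).\tag{3.3}$$

Now let $p$ evolve over an interval of constant temperature. We use the standard computation for Rényi divergences (see [23]). If $f$ is bounded between positive constants, a property that the evolution preserves, then

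$$\frac{d}{dr}D_q=-\frac{4T}q\,\frac{\int|\nabla f^{q/2}|^2d\pi_T}{\int f^qd\pi_T}.$$

The function $\varphi(q)=\log\int f^qd\pi_T$ is convex and vanishes at $1$, so

$$\frac{\mathrm{Ent}_{\pi_T}(f^q)}{\int f^qd\pi_T}=q\varphi'(q)-\varphi(q)\ge D_q.$$

Lemma 1, applied to $f^{q/2}$, and the monotonicity of $F$ now yield

$$\frac{d\Psi}{dr}\le-\frac{(\Psi-F(T(s))-\Gamma)^+}{\Lambda(T)}.$$

Between times $s+1$ and $t$, therefore, $(\Psi-F(T(s))-\Gamma)^+$ is multiplied by at most $\exp\{-\int_{s+1}^tdr/\Lambda(T(r))\}$. This extends by approximation to every square-integrable density at time $s+1$, because both $\Psi$ and the evolution are continuous on $L^2$.

At time $s+1$, interpolation between $L^1$ and $L^2$ and Lemma 2 give

$$\Psi\le n+\theta\log\|p\|_q\le n+T(s+1)\log\int p^2dx\le3n.$$

Thus $\Psi\le F(T(s))+\delta$ at time $t$. Together with (3.2) and (3.3), this proves (2.1) and (2.2). ∎

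For the corollary, choose $\gamma'\in(\gamma,1-b/c)$ and $s=t-t^{1-\gamma'}$ in (2.2). Then $\log(T(s)/T(t))=O(t^{-\gamma'})$. Since $\Lambda(T(t))=t^{b/c+o(1)}$, the quantity $(\delta-\Gamma)/n$ decays faster than any power of $t$. ∎

*Proof of Lemma 1.* By density we may take $f$ smooth and positive.

Consider first one block, with the other variables fixed. As $\Lambda$ increases with $k$, we may suppose that the block has size $k$. Let $V$ be the resulting function on $[0,1]^k$, and let $\nu\propto e^{-V/T}$. We use three standard facts [1, Chapters 4 and 5]:

- The uniform distribution on a box with sides at most one satisfies $\mathrm{Var}(g)\le\frac18E|\nabla g|^2$.
- On the unit cube it satisfies $\mathrm{Ent}(g^2)\le\frac14E|\nabla g|^2$.
- Rothaus's inequality holds: $\mathrm{Ent}_\nu(f^2)\le\mathrm{Ent}_\nu((f-\nu f)^2)+2\mathrm{Var}_\nu(f)$.

We begin with the path argument of [11], keeping track of constants. Divide the cube into $m^k$ closed cells of side $1/m$, where $m=\lceil1/T\rceil\le2/T$. On each cell $V$ oscillates by at most $kT$. Let $f_Q$ be the Lebesgue average of $f$ over a cell $Q$, and let $Q_0$ contain a minimum of $V$. If $Q$ and $Q'$ share a face, the first fact gives

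$$|Q|(f_Q-f_{Q'})^2\le\tfrac14\int_{Q\cup Q'}|\nabla f|^2dx.$$

Each $Q$ is joined to $Q_0$ by a path on which $V\le\min_QV+b+T$. The cells meeting this path contain a chain of distinct, face-adjacent cells from $Q$ to $Q_0$. On their union $W_Q$ we have $V\le\min_QV+b+(k+1)T$. The chain has fewer than $m^k$ steps, so the Cauchy–Schwarz inequality gives

$$\int_Q(f-f_{Q_0})^2dx\le m^k\int_{W_Q}|\nabla f|^2dx.$$

Multiply by $e^{-\min_QV/T}$ and sum over $Q$:

$$\mathrm{Var}_\nu(f)\le m^{2k}e^{k+1+b/T}\,\nu(|\nabla f|^2)\le(2e/T)^{2k}e^{b/T}\,\nu(|\nabla f|^2).$$

Next apply the second fact to $g\sqrt\nu$. Since $|\nabla V|^2\le k$ and $\nu\ge e^{-k/T}$, we get

$$\mathrm{Ent}_\nu(g^2)\le\nu(|\nabla g|^2)+2kT^{-2}\nu(g^2).$$

With $g=f-\nu f$, Rothaus's inequality gives

$$\mathrm{Ent}_\nu(f^2)\le5kT^{-2}(2e/T)^{2k}e^{b/T}\,\nu(|\nabla f|^2)\le T\Lambda(T)\,\nu(|\nabla f|^2).\tag{3.4}$$

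It remains to combine the blocks. Normalize $f$ so that $p=f^2\pi_T$ is a probability density. Let $p_j$ and $\nu_j$ be the conditional densities of the block $B_j$ given all other variables, under $p$ and $\pi_T$ respectively. The chain rule, and the fact that conditioning reduces differential entropy, give

$$\int p\log p\le\sum_j\int p\log p_j.$$

Changing the variables in the later blocks changes $\nu_j$ by a factor of at most $e^{\Gamma_j/T}$. Averaging over those variables shows that the $\pi_T$-conditional density of $B_j$, given only the earlier blocks, is at least $e^{-\Gamma_j/T}\nu_j$. Hence $\pi_T\ge e^{-\Gamma/T}\prod_j\nu_j$, and

$$\mathrm{Ent}_{\pi_T}(f^2)\le\frac\Gamma T+\sum_j\int p\log\frac{p_j}{\nu_j}=\frac\Gamma T+\sum_j\int\mathrm{Ent}_{\nu_j}(f^2)\,d\pi_T.$$

Apply (3.4) to each term. ∎

*Proof of Lemma 2.* By convexity we may condition on $x(s)$. Put $T=T(s+1)$. If the drift is removed, the coordinates become independent reflected Brownian motions. The cosine expansion of their kernels shows that $x(s+1)$ then has a density at most $(1+T^{-1/2})^n$, and this density is positive. The Girsanov density that restores the drift is positive and has second moment at most $e^{n/(2T)}$. Therefore $\int p^2\le(1+T^{-1/2})^ne^{n/(2T)}\le e^{2n/T}$. ∎

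## 4. Proof of Theorem 2.

Three further lemmas are used. When $U$ is carried by a graph, widths and cuts are computed with unit weights on its edges.

**LEMMA 3.** *Assume (A), and consider a partition with cut $\chi$ into blocks of width at most $\omega$. Under (B), $\Gamma\le\chi$ and one may take $b=\omega+\frac12$. If instead $U$ is carried by a graph, $\Gamma\le2\chi$ and one may take $b=2\omega+\frac12$.*

Call a relatively open subset $\Omega$ of the cube a *trap of height $\Delta$* if $0\le U<\Delta$ on $\Omega$, $U=\Delta$ on its relative boundary, and $\Omega\cap\{U=0\}$ has positive volume. Outside $\Omega$, $U$ may be negative.

**LEMMA 4.** *Assume (A). If $\Omega$ is a trap of height $\Delta>\limsup T(t)\log t$, then $\liminf P(x(t)\in\Omega)>0$ for every starting point.*

**LEMMA 5.** *For every $J$ as in (B) and every $\omega\ge1$, some smooth $U$ satisfying (A) and (B) has a trap of height $\omega/16$ and has $\min U\le-\Phi(\omega)/24$.*

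To prove (i), write $T=T(t)$ and $\eta=\eta(T)$. Because $\bar U\le n$, we may assume that $c\ge2$ and that $\eta$ is below a small absolute constant. Take a partition attaining $\Phi(c/2)$, and let $k=\lfloor c/(80\eta)\rfloor\ge c/(160\eta)$. Split each block, in its optimal order, into consecutive runs of length $k$, the last possibly shorter. There are at most $n/k$ splits, each costing at most $c/2$. By Lemma 3 the new partition has

$$\Gamma\le\Phi(c/2)+80n\eta,\qquad b\le3c/4.$$

Since $\log(3/T)\le2\eta/T$,

$$T\log\Lambda(T)\le b+10k\eta.\tag{4.1}$$

Hence $\Lambda(T)\le(2+t)^{7/8}$.

Use (2.1) with $s=t/2$, for which $T(s)\le2T$ and $\eta(T(s))\le2\eta$. As $2+t\ge e^{2/T}$ and $T$ is small, the integral defining $\delta$ is at least $(t/2-1)(2+t)^{-7/8}\ge\log(1/T)$. The right side of (2.1) is thus at most $\Phi(c/2)+85n\eta$. By Markov's inequality, the probability in (i) is at most $e^{-v/(4T)}=(2+t)^{-v/(4c)}$.

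If $20c\ge1$, part (ii) follows from Lemmas 4 and 5 with $\omega=20c$. Otherwise choose a smooth $u_0$ on $[0,1]$, with $|u_0'|\le1$, that vanishes on $[0,\frac18]$, then rises to $\frac18$, and then falls to $-\frac18$. Let $U=\sum_iu_0(x_i)$. The coordinates are independent and each has a trap of height $\frac18>c$. When all of them are in their traps, $\bar U\ge n/8$. Lemma 4 completes the proof. ∎

*Proof of Lemma 3.* Consider a mixed difference, as in the definition of $\Gamma_j$, between disjoint sets $S,S'$ of variables. Under (B) it is at most $\sum_{S\times S'}J_{ij}$, by two integrations. In the graph case it is at most twice the number of edges between $S$ and $S'$. Indeed, the partial derivatives of $z\mapsto U(v,z,y)-U(v,z,y')$ are bounded by $2$, and they vanish at the vertices with no neighbor in $S'$. This bounds $\Gamma$.

Let $V$ be $U$ as a function of one block. Move from $z$ to $z'$ one coordinate at a time, in the optimal order. Let $z''$ be a corner of this path, and let $z'''$ take each coordinate from the other endpoint. Under (B),

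$$V(z'')+V(z''')\le V(z)+V(z')+\omega,$$

so $V(z'')\le V(z)+V(z')-\min V+\omega$. In the graph case, replace $\omega$ by $2\omega$. Between consecutive corners, $V$ exceeds the larger corner value by at most $\frac12$. ∎

*Proof of Lemma 4.* Choose $\Delta'\in(0,\Delta)$ with $\int^\infty e^{-\Delta'/T(r)}dr<\infty$. Let $g:[0,1]^n\to[0,1]$ vanish off $\Omega$ and be, on $\Omega$, a smooth function of $U$ that equals $1$ for $U\le\Delta'$ and $0$ for $U$ near $\Delta$. Then $g$ is $C^1$. Fix $s$ with $T(s-1)\le1$, and for $s\le r\le t$ put

$$v_r(z)=E[g(x(t))\mid x(r)=z],\qquad I(r)=\int g^2(2v_r-v_r^2)\,e^{-U/T(r)}dz.$$

Suppose first that $T$ is a step schedule. Since $U\ge0$ on $\Omega$, a drop in temperature does not increase $I$. Between drops, the backward equation gives

$$I'=2T\int\big[2g(1-v)\nabla g\cdot\nabla v-g^2|\nabla v|^2\big]e^{-U/T}dz\le2T\int|\nabla g|^2e^{-U/T}dz\le Ce^{-\Delta'/T}.$$

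If $a$ is the volume of $\Omega\cap\{U=0\}$, then $I(t)\ge a$. Hence

$$a\le2\int v_s\,dz+C\int_s^te^{-\Delta'/T(r)}dr.$$

By (3.1) this holds for every schedule. For a fixed large $s$ we obtain $\int v_s\ge a/4$, whatever $t\ge s$ may be. By Lemma 2, the density of $x(s)$ exceeds some $\kappa>0$ outside a set of volume at most $a/8$. Thus $P(x(t)\in\Omega)\ge\kappa a/8$ for all $t\ge s$. ∎

*Proof of Lemma 5.* Call a set *narrow* if its width is at most $\omega$. Singletons are narrow, and so are subsets of narrow sets. Write $\partial(S)=\sum_{i\in S,\,j\notin S}J_{ij}$.

*Step 1: a field.* We find $h_i\ge0$ such that

$$\sum_{i\in S}h_i\le\partial(S)\quad\text{for all narrow }S,\qquad\sum_ih_i\ge\Phi(\omega).\tag{4.2}$$

By linear programming duality, the maximum of $\sum h_i$ under the first constraints equals $\sum_S\alpha_S\partial(S)$, for some weights $\alpha_S\ge0$ on narrow sets with $\sum_{S\ni i}\alpha_S\ge1$ for all $i$. We round these weights as in Kleinberg and Tardos [14]. Give each $S$ an independent exponential clock of rate $\alpha_S$, and assign each index to the earliest set containing it. This produces a partition into narrow blocks.

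Two indices are separated only if the earliest set containing either of them contains just one. The probability of this is at most the sum of $\alpha_S$ over the sets containing just one. The expected cut is therefore at most $\sum_S\alpha_S\partial(S)$, which proves (4.2).

*Step 2: reachable sets are narrow.* Call $S$ *reachable* if it can be obtained from $\emptyset$ by adding or deleting one index at a time, with $\partial\le\omega$ at every stage. We follow the monotonicity argument of Bienstock and Seymour [4].

For $A\subseteq S$, let $f(A)$ be the weight between $A$ and $S\setminus A$. Intersecting the stages with $S$ gives a sequence $\emptyset=A_0,\dots,A_m=S$ with $|A_{r+1}\setminus A_r|\le1$ and $f(A_r)\le\omega$. Among such sequences of subsets of $S$, with $m$ fixed, minimize first $\sum f(A_r)$ and then $\sum|A_r|$.

Suppose $A_r\not\subseteq A_{r+1}$. As $f$ is submodular, either $f(A_r\cup A_{r+1})<f(A_{r+1})$ or $f(A_r\cap A_{r+1})\le f(A_r)$. In the first case replace $A_{r+1}$ by the union, and in the second replace $A_r$ by the intersection. Either replacement is admissible and contradicts minimality. So the sequence increases, and it orders $S$ with width at most $\omega$.

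*Step 3: the function.* Take a smooth $g:R\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with $0\le g'\le\sqrt2$. Put $\xi_i=g(x_i)$ and

$$q_{ij}=\xi_i+\xi_j-2\xi_i\xi_j\ge0,\qquad Q=\sum_{i<j}J_{ij}q_{ij},\qquad U=\frac Q4-\frac1{24}\sum_ih_i\xi_i.$$

Since $h_i\le\sum_jJ_{ij}\le1$, conditions (A) and (B) hold. Also $U(1,\dots,1)\le-\Phi(\omega)/24$.

A *rounding* of $x$ is a set $S$ with $\xi_i\ge\frac12$ on $S$ and $\xi_i\le\frac12$ off $S$. If $S$ separates $i$ and $j$, then $q_{ij}\ge\frac12$. If $i,j\notin S$, then $q_{ij}\ge\max(\xi_i,\xi_j)$. Every rounding thus satisfies $\partial(S)\le2Q$. If $x$ has a narrow rounding $S$, then by (4.2)

$$\sum_ih_i\xi_i\le\partial(S)+\sum_{i\notin S}\sum_jJ_{ij}\xi_i\le3Q,$$

and so $U\ge Q/8$.

Let $W$ be the closed set of points having a reachable rounding, and let $\Omega=W\cap\{U<\omega/16\}$. By Step 2, $U\ge Q/8\ge0$ on $W$. If $x\in\Omega$, all roundings of $x$ therefore have $\partial\le\omega$. They are connected to one another by single changes, so all are reachable. Nearby points have no other roundings. Hence $\Omega$ is relatively open, and $U=\omega/16$ on its relative boundary. Finally, $\Omega$ contains a neighborhood of the origin on which $U=0$. ∎

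## 5. Proof of Theorem 3.

*Sufficiency.* By rescaling, take $M=1$. Given $\varepsilon$, hyperfiniteness and Lemma 3 provide partitions with $\Gamma\le2\varepsilon n$ and a common block size $k$. A critical depth is at most the oscillation, so we may take $b=k$. Then $\Lambda(T)\le e^{11k/T}$ by (4.1). If $T(s)\le1$,

$$\int_{s+1}^u\frac{dr}{\Lambda(T(r))}\ge(u-s-1)e^{-11k/T(u)},$$

and this is unbounded in $u$. By (2.1) and Jensen's inequality, $\limsup e_1(t)\le\eta(T(s))+2\varepsilon$. Let $s\to\infty$ and $\varepsilon\to0$.

*Necessity of slow cooling.* If $\limsup T(t)\log t<M/8$, take $U=M\sum_iu_0(x_i)$, with $u_0$ as in §4. Every graph carries this function. Lemma 4, rescaled and applied to one coordinate, gives $\liminf e_M(t)>0$.

*Necessity of hyperfiniteness.* We adapt the spectral bound for factors of independent variables used by Lyons and Nazarov [17]. Suppose $\mathcal G$ is not hyperfinite. Then there is an $\varepsilon\in(0,1)$ such that, for every $k$, some graph in $\mathcal G$ has no partition into blocks of size at most $k$ with cut at most $2\varepsilon n$. Put $\kappa=\varepsilon^2/(2D^2)$. Given $t$, choose $m$ with $t^m/m!\le\kappa/8$, and take such a graph for $k=(D+1)^m$.

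For as long as possible, remove a nonempty set $S$ of at most $k$ vertices that has at most $\varepsilon|S|$ edges to the other remaining vertices. Let $A$ be what is left, and $\mathcal A$ its set of edges. The removed sets and the singletons of $A$ form a partition with cut at most $\varepsilon n+|\mathcal A|$. So $|\mathcal A|>\varepsilon n$.

Let $v:A\to R$ be supported on at most $k$ vertices. No nonempty superlevel set of $v^2$ at a positive level can be removed, and integration over the levels gives

$$\sum_{\mathcal A}|v_i^2-v_j^2|\ge\varepsilon\sum_Av_i^2\ge\frac\varepsilon D\sum_{\mathcal A}(v_i^2+v_j^2).$$

By the Cauchy–Schwarz inequality, $\sum_{\mathcal A}(v_i-v_j)^2\ge\kappa\sum_{\mathcal A}(v_i^2+v_j^2)$. Equivalently,

$$\sum_{\mathcal A}v_iv_j\le\frac{1-\kappa}2\sum_{\mathcal A}(v_i^2+v_j^2).\tag{5.1}$$

Take $U=-D^{-1}\sum_{\mathcal A}(x_i-\frac12)(x_j-\frac12)$, and start at the center of the cube. Let $x^{(0)}$ stay at the center, and let $x^{(l+1)}$ be the reflected path with noise $w$ and drift $-\nabla U(x^{(l)})$. The drift is 1-Lipschitz in the maximum norm, and reflection does not increase coordinate differences. So $\|x(t)-x^{(m)}(t)\|_\infty\le t^m/m!$.

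The variable $z_i=x_i^{(m)}(t)-\frac12$ is odd in $w$ and thus has mean zero. It depends only on those $w_l$ with $l$ within distance $m$ of $i$. For each $l$, the vector

$$v_i=E[z_i\mid w_1,\dots,w_l]-E[z_i\mid w_1,\dots,w_{l-1}]$$

is therefore supported on at most $k$ vertices. Apply (5.1), take expectations, and sum over $l$. Since martingale differences are orthogonal and $|z_i|\le\frac12$, we get $\sum_{\mathcal A}Ez_iz_j\le(1-\kappa)|\mathcal A|/4$. As $\min U=-|\mathcal A|/(4D)$,

$$E\,\bar U(x(t))\ge\frac{|\mathcal A|}D\Big(\frac\kappa4-\frac{t^m}{m!}\Big)\ge\frac{\varepsilon\kappa}{8D}\,n.$$

The constant depends on neither $t$ nor the schedule. ∎

## 6. Proof of Theorem 4.

We begin with the upper bound. Using (C), split the graph repeatedly until all parts have size at most $k$. Charge the edges cut in splitting a set of size $N$ equally to its vertices, at most $K_0N^{-1/d}$ each. The sets split around a given vertex have sizes above $k$ that decrease geometrically. The total cut is therefore $O(nk^{-1/d})$.

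Continue splitting each block down to singletons, and order these as the leaves of the resulting tree. The edges leaving an initial segment come from the splits along a single branch, so the width is $O(k^{1-1/d})$. By Lemma 3,

$$\Gamma\le C_1nk^{-1/d},\qquad b\le C_1k^{1-1/d}.$$

Fix $s\le u\le t$, and let $\varepsilon$ be the bracket in the definition of $\mathcal E(t)$. As $e_1\le1$, we may assume that $\varepsilon$ is small. Take $k=\lfloor(\kappa/\varepsilon)^d\rfloor$, where $\kappa>0$ satisfies $C_1\kappa^{d-1}+10\kappa^d\le\frac12$. By (4.1),

$$T(u)\log\Lambda(T(u))\le\tfrac12\varepsilon^{1-d}\le\tfrac12T(u)\log(2+u-s).$$

Also $\log(2+u-s)\ge1/\varepsilon$. The integral defining $\delta$ is thus at least $(u-s-1)(2+u-s)^{-1/2}\ge\log(1/\varepsilon)$. Now (2.1) gives $e_1(t)\le C\varepsilon$.

The lower bound follows from the next lemma, with $\varepsilon=\min(\varepsilon_0,1/K_1)\,\mathcal E(t)$.

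**LEMMA 6.** *There are $\varepsilon_0$ and $K_1$, depending only on $d$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are a function $U$ satisfying (A), carried by a grid, and a starting point, such that for every schedule and every $t$,*

$$\mathcal E(t)\ge K_1\varepsilon\quad\Longrightarrow\quad E\,\bar U(x(t))\ge n\varepsilon/K_1.$$

*Proof of Lemma 6.* In the example, entropy keeps the process from the minimum until the temperature is of order $\varepsilon/\log(1/\varepsilon)$. After that, an energy barrier does so. Throughout, $\varepsilon$ is sufficiently small in terms of $d$.

*Step 1: construction.* Put $\alpha=1/(d+1)$, $\rho=\alpha/40$ and $C_0=2(d+2)$. Fix an integer $\ell\ge2$ with $\ell(1-\rho)^{\ell/2}\le\frac14$, and let

$$L=\Big\lfloor\frac1{16d\ell^2C_0\varepsilon}\Big\rfloor,\qquad\lambda=\Big\lfloor\frac14\log\frac1\varepsilon\Big\rfloor,\qquad T_1=\frac{2^{-\lambda}}{20\lambda^2},\qquad T_2=\frac{16\ell\varepsilon}{\alpha\lambda}.$$

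Then $16^{-\lambda}\ge\varepsilon^{0.7}$ and $T_2<T_1$.

In the grid $\{0,\dots,2L-1\}^d$, let $\Sigma$ consist of the sites $2v$ and $2v+\mathbf e_j$, where $v\in\{0,\dots,L-1\}^d$ and $\mathbf e_1,\dots,\mathbf e_d$ are the unit vectors. It has $N=(d+1)L^d\ge2^{-d}n$ sites, whose variables we call $x_i$. Let $\Sigma'$ consist of the $\alpha N$ sites $2v+\mathbf e_1$. For $i\in\Sigma'$, call $y_i$ the variable at the adjacent site $i+\mathbf e_2$. The remaining variables will not occur in $U$.

Sums over $ij$ run over the grid edges within $\Sigma$, of which there are at most $2N$. Write $\bar x=N^{-1}\sum x_i$, $m_2=N^{-1}\sum x_i^2$ and $V=\sum_{ij}|x_i-x_j|$. Then

$$\sum_i|x_i-\bar x|\le C_0LV.\tag{6.1}$$

To see this, let $a$ be the mean over the sites $2v$. Averaging in one direction at a time gives $\sum_v|x_{2v}-a|\le LV$. Hence $\sum_\Sigma|x_i-a|\le(d+1)LV+V$, and replacing $a$ by $\bar x$ at most doubles the sum.

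With $\psi(z)=(z^2+\varepsilon^2)^{1/2}$, define

$$U=\frac1{8d}\sum_{ij}\psi(x_i-x_j)+\frac1{4\lambda}\sum_{\Sigma'}x_i^\lambda y_i+\varepsilon\sum_\Sigma(x_i^2-2x_i^\ell).$$

This satisfies (A). All three sums are minimized at $x\equiv1$, $y\equiv0$, and the third gives

$$\bar U\ge\varepsilon N(1-m_2).\tag{6.2}$$

Start from $x\equiv\frac12$, $y\equiv1$. For $j=1,2$ let $t_j=\min(t,\inf\{r:T(r)\le T_j\})$.

*Step 2: the interval $[0,t_1]$.* Before $t_1$, the drift of $y_i$ is at least $-1\ge-T(r)/T_1$. The reflected process with the latter drift has a stationary density proportional to $e^{-y/T_1}$, and this density is at most $2/T_1$. Comparison with that stationary process, driven by the same noise, gives

$$P(y_i(r)<T_1/32)\le\tfrac1{16}.\tag{6.3}$$

Let $\tilde x$ have the same start and noise as $x$, but only the first sum in $U$ as its energy. By symmetry, $E\tilde x_i=\frac12$. The difference $\zeta_i=x_i-\tilde x_i$ is continuous and of bounded variation, and $E\zeta_i^+\le E(1-\tilde x_i)=\frac12$.

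Reflection cannot increase $\sum\zeta_i^+$. Neither can the edge terms, because $\psi'$ is increasing. So $\Theta=N^{-1}\sum E\zeta_i^+$ satisfies

$$d\Theta\le\Big[2\ell\varepsilon-\frac1{4N}\sum_{\Sigma'}E\big(x_i^{\lambda-1}y_i;\ \zeta_i>0\big)\Big]dr.$$

Suppose $\Theta\ge\frac12-\frac\alpha4$. Then the average of $E\zeta_i^+$ over $\Sigma'$ is at least $\frac14$, so the average of $P(\zeta_i\ge\frac18)$ is at least $\frac18$. By (6.3) and the inequality $x_i\ge\zeta_i$, the bracket is at most $2\ell\varepsilon-2^{-11}\alpha8^{-\lambda}T_1<0$.

Since $\Theta(0)=0$, it follows that $\Theta(t_1)\le\frac12-\frac\alpha4$. Thus $E\bar x(t_1)\le1-10\rho$. As $m_2\le\bar x$,

$$P(m_2(t_1)\le1-5\rho)\ge5\rho.\tag{6.4}$$

*Step 3: a Lyapunov function for $T\le T_1$.* Define $\phi$ by $\phi(0)=0$ and $\phi'(y)=y((1-\lambda y)^+)^2$, and put

$$R=m_2-\frac{2\lambda}N\sum_{\Sigma'}\phi(y_i).$$

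Since $0\le\phi\le1/(12\lambda^2)$, we have $m_2-\rho\le R\le m_2$. Reflection affects $R$ only at $x_i=1$, where it decreases $R$. By Itô's formula, $dR\le\beta\,dr+dY$, where $Y$ is the martingale part of $R$, $d\langle Y\rangle\le(10T/N)\,dr$, and

$$N\beta=2TN-\sum_{\Sigma'}\sigma_i-\frac1{4d}\sum_{ij}(x_i-x_j)\psi'(x_i-x_j)+4\varepsilon\sum_\Sigma(\ell x_i^\ell-x_i^2),\tag{6.5}$$

$$\sigma_i=\tfrac12x_i^\lambda\big(y_i-\phi'(y_i)\big)+2\lambda T\phi''(y_i).$$

With $u=\min(\lambda y,1)$ we have $y-\phi'(y)\ge u^2/\lambda$ and $\phi''(y)=1-4u+3u^2\ge-\frac13$. So $\sigma_i\ge-\lambda T$ always. If $x_i\ge\frac12$, the choice of $T_1$ gives

$$\sigma_i\ge2\lambda T(1-4u+8u^2)\ge\lambda T.$$

When $R\ge1-5\rho$, at most $\alpha N/6$ of the $x_i$ are below $\frac12$. The first two terms of (6.5) then add up to at most $-\alpha\lambda TN/2$. Therefore

$$\beta\le-\alpha\lambda T/4\qquad\text{if }R\ge1-5\rho\text{ and }T_2\le T\le T_1.\tag{6.6}$$

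When $1-5\rho\le R\le1-2\rho$, we have $m_2\ge\frac34$ and $\bar x\le(1-\rho)^{1/2}$. By (6.1), $\ell\sum x_i^\ell\le N/4+\ell^2C_0LV$. The last term of (6.5) is thus at most $-2\varepsilon N+V/(4d)$. Since $z\psi'(z)\ge|z|-\varepsilon$, the edge term is at most $-V/(4d)+\varepsilon N$. Therefore

$$\beta\le-\varepsilon\qquad\text{if }1-5\rho\le R\le1-2\rho\text{ and }T\le T_1.\tag{6.7}$$

*Step 4: the interval $[t_1,t_2]$.* Condition on the event in (6.4), and let $z=(R-1+5\rho)^+\le1$. Then $z(t_1)=0$. By (6.6) and Itô's formula,

$$d\,Ez^3\le3T\Big(10-\frac{\alpha\lambda}4Ez^3\Big)dr.$$

Hence $Ez^3\le40/(\alpha\lambda)\le\rho^3/2$ throughout the interval. Applying Markov's inequality and removing the conditioning, we get

$$P(R(t_2)\le1-4\rho)\ge5\rho/2.\tag{6.8}$$

*Step 5: the interval $[t_2,t]$.* Suppose $t_2<t$. For $K_1$ large, $\eta(T(t_2))\le\eta(T_2)\le K_1\varepsilon/2$. The hypothesis $\mathcal E(t)\ge K_1\varepsilon$, used with $s=t_2$, then gives

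$$T(u)\log(2+u-t_2)\le(K_1\varepsilon/2)^{1-d}\le\rho\varepsilon N/320\qquad(t_2\le u\le t).$$

The last inequality holds for $K_1$ large because $N$ is of order $\varepsilon^{-d}$.

Divide $[t_2,t]$ into intervals of length $\rho/\varepsilon\ge1$, the last possibly shorter, and number them $j=0,1,\dots$. On the $j$th, $\langle Y\rangle$ increases by at most $\rho^2/(32\log(2+j))$. By the exponential martingale inequality, $Y$ oscillates there by $\rho$ or more with probability at most $2(2+j)^{-4}$. These bounds hold conditionally on the past at $t_2$, and their sum is less than $\frac15$.

If all the oscillations are below $\rho$, then $Y(r')-Y(r)<2\rho+\varepsilon(r'-r)$ whenever $t_2\le r<r'\le t$. By (6.7), $R$ then cannot cross from $1-4\rho$ to $1-2\rho$. With (6.8) this gives

$$P(R(t)\le1-2\rho)\ge2\rho,$$

and when $t_2=t$ the same bound is immediate from (6.8). On this event $m_2\le1-\rho$. By (6.2), $E\,\bar U(x(t))\ge2\rho^2\varepsilon N$, which is at least $n\varepsilon/K_1$ for $K_1$ large. ∎
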